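\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eop}{\hfill$\blacksquare$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\DA}{\mathcal{D}}
\newcommand{\MR}{\mathcal{M}}
\newcommand{\pb}{\bar\phi}

\begin{document}

\title{Surge pricing, availability competition and market collapse\\ in ride hailing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $K\ge2$ ride-hailing platforms, modeled as two-sided queues, whose passengers split so as to equalize the probability of finding no driver. Walunj, Singhal, Kavitha and Nair solved the symmetric duopoly for static prices and patient drivers, and left state-dependent prices open. We allow all \emph{surge policies}, that is, all prices that do not increase with the number of waiting drivers. This freedom is worthless to a monopolist with patient drivers. Under competition it can destroy the market. Let the driver abandonment rate tend to zero and let the price cap rise to the price at which demand vanishes. Then every platform but the largest loses all its rides, and if the two largest driver pools are equal, total ridership and revenue tend to zero. This holds, at a polynomial rate, for every mixed Nash equilibrium (these always exist). It also holds for all correlated equilibria with vanishing error.

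For identical platforms, patient drivers and a fixed cap above the monopoly price, we construct an asymptotic equilibrium with two prices, and show that its outcome is the limit of all pure approximate equilibria. Its fare solves one explicit equation, and tightening the cap raises both ridership and revenue. We also treat, for a symmetric duopoly, smooth availability metrics such as pickup time.
\end{abstract}

\section{Introduction}

Ride-hailing platforms raise their prices when idle drivers become scarce. For a single large platform with known demand, this matters little: a well chosen fixed price is asymptotically as good as any state-dependent rule \cite{BJR,PT}. It is therefore tempting to study competing platforms with fixed prices too.

Walunj, Singhal, Kavitha and Nair \cite{WSKN} formulated a game in which platforms choose state-dependent pricing policies and passengers divide themselves according to Quality of Service (QoS). They solved it for static prices, and posed competition under dynamic pricing as an open direction. We take up this problem for their first QoS metric, the probability that no driver is available. Static prices turn out to be a very poor guide to the answer.

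The reason is that a surge policy lets a platform keep a \emph{reserve} of drivers, by quoting a prohibitive price whenever its queue falls below a threshold. Its availability then depends on the size of the reserve, and hardly at all on the number of passengers. A rival with a slightly larger reserve attracts many extra passengers, gives up few rides, and can charge more for the rest. Each platform thus wants to hold a few more drivers than the others. We show that, unless a price cap intervenes, this race ends only when all platforms but the largest have stopped carrying passengers.

Our contributions are the following. All concern the regime of \cite{WSKN}, where the driver abandonment rate $\beta$ is small.
\begin{itemize}
\item \emph{Collapse (Theorem~\ref{thm:collapse}).} Consider any number of platforms, with any driver pools, using surge policies. As $\beta\to0$ and the cap approaches the price that no passenger accepts, at most one platform retains any rides, and we find its revenue. If the two largest pools are equal, all ridership disappears. This holds in \emph{every} mixed or correlated equilibrium. In the symmetric duopoly with static prices, relaxing a non-binding cap changes nothing.
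\item \emph{The equilibrium under a fixed cap (Theorem~\ref{thm:cap}).} For identical platforms and a cap above the monopoly price, we determine the unique limiting outcome of pure approximate equilibria in surge policies. It is sustained by a two-price policy that withstands arbitrary deviations, monotone or not. If a fraction $\kappa$ of passengers would pay the cap, ridership is of order $(\kappa\log(1/\kappa))^{1/3}$ as $\kappa\to0$.
\item \emph{Other metrics (Theorem~\ref{thm:smooth}).} Take two identical platforms, a loose cap, and a QoS metric that is a continuous decreasing function of idle supply. Pure approximate equilibria in surge policies never improve on static pricing in the limit, and they can be arbitrarily worse as the cap is relaxed.
\end{itemize}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:bench} recalls two benchmarks. Sections~\ref{sec:collapse}--\ref{sec:smooth} state the three theorems, and Section~\ref{sec:comp} compares the outcomes. Appendix~A proves the main results, and Appendix~B the preliminary lemmas.

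\subsection*{Literature Review}

The closest work is \cite{WSKN}, whose model we use. Its static analysis is taken further in \cite{WSKN2}. For a single firm, static prices are asymptotically optimal \cite{PT,BJR} and have universal guarantees \cite{BES}. Threshold policies with two prices improve the lower-order terms \cite{KR,BMZ}. Such policies appear here too, but for a strategic reason and with a first-order effect.

Competition in price and availability is studied in \cite{DP,Dana}, where stock is chosen once, and \cite{BF} shows that stockouts can soften price competition. Dynamic price competition with a fixed stock and a deadline is analysed in \cite{MT,BHOW}. In our setting a pricing policy acts as a supply function in the sense of \cite{KM}, and the multiplicity in Theorem~\ref{thm:smooth} is of the kind familiar from that theory. The proof of Theorem~\ref{thm:collapse} is an unravelling argument, in the spirit of the traveler's dilemma \cite{Basu}. We know of no earlier equilibrium analysis of state-dependent prices under competition on driver availability.

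\section{Model and Preliminaries}\label{sec:model}

\subsection{Platforms and pricing policies}

There are $K\ge2$ platforms. Drivers, new and returning, join platform $i$ at the effective rate $e_i$, where $e_1\ge\dots\ge e_K>0$. Each waiting driver abandons at rate $\beta\in(0,1/2]$. Passengers arrive as a Poisson process of total rate $\Lambda$. A passenger who finds no driver is lost. One who finds $n\ge1$ drivers is quoted a price $\phi(n)\in[0,\phi_h]$ and accepts it with probability $f(\phi(n))$. We assume:

\smallskip
\noindent{\bf A.1} $f:[0,\pb]\to[0,1]$ is differentiable, concave and strictly decreasing, with $f(0)=1$ and $f(\pb)=0$.

\noindent{\bf A.2} The cap satisfies $\phi_P<\phi_h<\pb$, where $\phi_P$ maximizes $\phi f(\phi)$.
\smallskip

Here $f$ is specified up to the price at which demand vanishes, so that the cap can be varied. Put $\kappa=f(\phi_h)>0$, $q_P=f(\phi_P)$ and $P=f^{-1}$. The function $P$ is concave, and $r(q)=qP(q)$ is strictly concave with maximizer $q_P>\kappa$. The price elasticity
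\[
\sigma(q)=-P(q)/(qP'(q))
\]
is continuous and strictly decreasing on $(0,1)$, and $\sigma(q_P)=1$.

We describe a \emph{policy} by its acceptance probabilities $q_n=f(\phi(n))\in[\kappa,1]$, $n\ge1$, and set $q_0=0$. It is a \emph{surge policy} if $q_n$ is nondecreasing in $n$. Static prices are included. The \emph{two-price policy} $[z,q]$ has $q_n=\kappa$ for $1\le n\le\lceil z/\beta\rceil$ and $q_n=q$ for larger $n$.

We drop the platform index when possible. At passenger rate $\lambda$, the number $N$ of waiting drivers has the stationary law \cite[Lemma~1]{WSKN}
\begin{equation}\label{eq:pi}
\pi_n=\DA\, w_n,\qquad w_n=\prod_{k=1}^n\frac{e}{d_k},\qquad d_k=\lambda q_k+k\beta ,
\end{equation}
where $\DA=\pi_0=1/\sum_n w_n$ is the probability of finding no driver. The ride rate and the matching revenue \cite[Lemma~3]{WSKN} are
\[
X=\lambda\E q_N=e-\beta\E N,\qquad \MR=\lambda\E\, r(q_N).
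\]
Let $W(\lambda,x)=\lambda r(\min\{x/\lambda,q_P\})$, with $W(0,x)=0$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\MR\le XP(X/\lambda)\le W(\lambda,X).
\end{equation}
The function $W$ is concave, nondecreasing, $\pb$-Lipschitz in $x$, and $C^1$ for $\lambda,x>0$. With $q=x/\lambda$,
\begin{equation}\label{eq:W}
W_\lambda\ge cq^2\ \ (q\le1),\qquad \frac{W_\lambda}{W_x}=\frac{q}{\sigma(q)-1}\ \ (q<q_P),\qquad W_x=0\ \ (q\ge q_P).
\end{equation}
Throughout, $c$ and $C$ are positive constants that depend only on $f,\Lambda,K,e_1,\dots,e_K$ and may change from line to line.

\subsection{Passenger split and the game}

Define the \emph{availability index} of a policy by $L(\lambda)=-\beta\log\DA$, and its \emph{floor} by $\ell=L(\Lambda)$.

\begin{lemma}\label{lem:index}
For every policy, $L$ is convex and strictly decreasing, $L(0)=e$, and $X\le\sqrt{2e(e-L)}$. The function $F(s)=L(\exp s)$ satisfies $-e\le F'\le0$. For surge policies, also $F''\le e$.
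\end{lemma}

Passengers form a Wardrop equilibrium for the metric $\DA$. That is, the shares $\lambda_k\ge0$ sum to $\Lambda$, and there is a \emph{market index} $L^*$ such that $L_k(\lambda_k)\le L^*$ for all $k$, with equality if $\lambda_k>0$. For $K=2$ this is the split of \cite{WSKN}. Since the $L_k$ are continuous and strictly decreasing, the split exists, is unique, and has the following properties.

\smallskip
\noindent(W1) $L^*\ge\max_k\ell_k$.

\noindent(W2) Raising the function $L_i$ does not lower $\lambda_i$ and does not raise any other share.

\noindent(W3) If $\sum_k\lambda_k'=\Lambda$ and $L_i(\lambda_i')>L_j(\lambda_j')$ for all $j\ne i$, then $\lambda_i\ge\lambda_i'$.
\smallskip

If the platforms are \emph{identical} ($e_i=e$ for all $i$), we write $\lambda_0=\Lambda/K$. In this case every share is at least $\kappa\lambda_0$, because $\lambda_i<\kappa\lambda_j$ would give $L_i(\lambda_i)>L_j(\lambda_j)=L^*$.

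The payoff of platform $i$ is its revenue $\MR_i$ at the Wardrop split. In the \emph{surge game}, all platforms choose among surge policies. An \emph{$\epsilon$-correlated equilibrium} is a distribution on profiles such that no platform gains more than $\epsilon$ in expectation by applying a measurable map to its own policy. Pure and mixed $\epsilon$-Nash equilibria are special cases.

\begin{lemma}\label{lem:game}
The surge game has a mixed Nash equilibrium. If the platforms are identical, every best response to a pure profile, among all policies, is a surge policy. Hence the surge game and the unrestricted game then have the same pure Nash equilibria.
\end{lemma}

\subsection{Fluid approximation}

For a nondecreasing function $q:(0,\infty)\to[0,1]$, define
\begin{equation}\label{eq:fluid}
I(\lambda)=\int_0^\infty\log^+\frac{e}{\lambda q(u)+u}\,du,\qquad y(\lambda)=\big|\{u>0:\lambda q(u)+u<e\}\big|,\qquad x(\lambda)=e-y(\lambda).
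\end{equation}
The integrand is positive on $(0,y)$ and vanishes beyond $y$. By monotonicity,
\begin{equation}\label{eq:cross}
\lambda q(u)\le x\ \text{ for }u<y,\qquad \lambda q(u)\ge x\ \text{ for }u>y.
\end{equation}
In particular $x\le\lambda$. We apply these definitions to a surge policy through $q(u)=q_{\lceil u/\beta\rceil}$. We also put
\[
J(z;a)=\int_0^z\log^+\frac{e}{a+u}\,du,\qquad J(z)=J(z;0).
\]
Thus $I(\lambda)\le J(y;\kappa\lambda)\le J(y)$, and $J$ increases from $0$ to $e$ on $[0,e]$.

\begin{lemma}\label{lem:fluid}
For every surge policy and every $\lambda\in[0,\Lambda]$,
\[
|L(\lambda)-I(\lambda)|\le C\beta\log(1/\beta),\qquad \E(\beta N-y)^2\le\beta e,\qquad |X-x|\le\sqrt{\beta e}.
\]
If $\kappa\lambda<x\le\min\{e,\lambda\}$, the policy $[e-x,x/\lambda]$ has index $J(e-x;\kappa\lambda)+O(\beta\log(1/\beta))$ at rate $\lambda$. At any rate in $[\lambda,\Lambda]$ it earns at least $xP(x/\lambda)-C\sqrt\beta$.
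\end{lemma}

\section{Monopoly and Static Pricing}\label{sec:bench}

Let the platforms be identical, and suppose that the cap does not bind in the two benchmarks below.

If the platforms merge, \eqref{eq:jensen} bounds their revenue per platform by $W(\lambda_0,e)$, whatever the policy. The static price with acceptance probability $q_m=\min\{q_P,e/\lambda_0\}$ attains this bound as $\beta\to0$ \cite[Theorem~1]{WSKN}. So dynamic pricing has no value to a monopolist in the limit.

If two platforms compete with static prices, the limit system has a symmetric equilibrium \cite[Theorem~2]{WSKN} in which each carries
\begin{equation}\label{eq:static}
x_s=\min\{e,\lambda_0q_d\}>0,\qquad\text{where }\sigma(q_d)=2,
\end{equation}
and earns $W(\lambda_0,x_s)$. Neither benchmark changes when the cap is raised further.

\section{Competition as the Cap is Relaxed}\label{sec:collapse}

We now allow unequal driver pools, and let $\zeta=\beta+\kappa$ be small. The order in which $\beta$ and $\kappa$ tend to zero is immaterial. Define $\bar x\in[0,e_1)$ by $J_1(e_1-\bar x)=e_2$, where $J_1$ is $J$ with $e=e_1$. Note that $\bar x=0$ exactly when $e_1=e_2$.

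\begin{thm}\label{thm:collapse}
Assume {\bf A.1}--{\bf A.2}, and consider the surge game with $K\ge2$ platforms.

(i) There is an absolute constant $\alpha>0$ such that every mixed Nash equilibrium satisfies
\[
\E X_1\le\sqrt{2e_1(e_1-e_2)}+C\zeta^\alpha,\qquad \E X_k\le C\zeta^\alpha\quad(k\ge2).
\]

(ii) Along any sequence of $\epsilon$-correlated equilibria with $\beta,\kappa,\epsilon\to0$, the same bounds hold with $o(1)$ in place of $C\zeta^\alpha$. Moreover, $\E\MR_1\to W(\Lambda,\bar x)$.
\end{thm}

A ride yields at most $\pb$ in revenue and passenger surplus together. So if $e_1=e_2$, total welfare tends to zero, and even the best equilibrium is worse than monopoly by an unbounded factor. This happens however scarce the drivers are. The theorem also shows that the collapse is not an accident of exact symmetry. A slightly larger platform holds just enough drivers to exclude the others, and can carry only $O(\sqrt{e_1-e_2})$ rides. The proof gives $\alpha=1/480$, which we have not tried to optimize.

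The key is the next lemma. It says that, of the two largest platforms, the one with the lower floor gains by enlarging its reserve, whatever the policies are, unless the market index is already near $e_2$.

\begin{lemma}\label{lem:reserve}
Let $\eta>0$ be smaller than a suitable constant, let $H=\eta^{20}$, and suppose that $\delta:=\zeta^{1/4}\le\eta^{30}$. Let $\{i,j\}=\{1,2\}$, and let $b\ge0$ satisfy $b+2H\le e_2-\eta$. There is a continuous map $q\mapsto q'$ on surge policies with the following property. At any surge profile with $\ell_i\le b+H$, the gain $\Theta$ of platform $i$ from applying this map satisfies

(a) $\Theta\ge-C\delta$, if $L^*>e_2-\eta/2$;

(b) $\Theta\ge\eta^{29}$, if $L^*\le e_2-\eta/2$ and $\ell_j\ge b$.
\end{lemma}

The hard case is when the enlarged reserve costs rides. The loss is then of order $H$. But the rival's index is within $2H$ of its floor, so the bound $F''\le e$ forces it to be nearly flat. The deviation therefore wins a share of order $\sqrt H$, which outweighs the loss.

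\section{Competition under a Fixed Cap}\label{sec:cap}

A binding cap makes reserves leak, since a fraction $\kappa$ of the passengers ride even at the highest price. This stops the race at a point that we can compute.

\begin{thm}\label{thm:cap}
Assume {\bf A.1}--{\bf A.2}. Let the $K$ platforms be identical, and fix $\kappa<q_m$, so that the cap exceeds the monopoly price. Put $a_0=\kappa\lambda_0$. The equation
\begin{equation}\label{eq:main}
\sigma(q)=1+\frac{K-1}{K}\cdot\frac{x\,\log\big(e/(a_0+z)\big)}{a_0\log\big((a_0+z)/a_0\big)},\qquad x=\lambda_0q,\quad z=e-x,
\end{equation}
has a unique root $q^*\in(\kappa,q_m)$. Let $x^*$ and $z^*$ be the corresponding values of $x$ and $z$.

(i) The profile in which all platforms use $[z^*,q^*]$ is an $\epsilon(\beta)$-Nash equilibrium against all policies, with $\epsilon(\beta)\to0$ as $\beta\to0$.

(ii) Along any sequence of pure $\epsilon$-Nash equilibria of the surge game with $\beta,\epsilon\to0$, every platform has $\lambda_i\to\lambda_0$, $X_i\to x^*$ and $\MR_i\to x^*P(q^*)$.

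(iii) Both $x^*$ and $x^*P(q^*)$ are strictly increasing in $\kappa$. As $\kappa\to0$,
\[
q^*\sim\Big(\frac{K}{K-1}\cdot\frac{e}{\lambda_0}\,\pb\,|f'(\pb)|\;\kappa\log\frac1\kappa\Big)^{1/3}.
\]
\end{thm}

Equation \eqref{eq:main} takes the place of the static condition $\sigma(q)=2$. Since $q^*<q_m$, the fare always exceeds the monopoly price, and a positive fraction $z^*/e$ of the arriving drivers abandon. By (iii), a tighter cap lowers the fare and raises both ridership and platform revenue.

\section{Other Availability Metrics}\label{sec:smooth}

Once a platform keeps a reserve, $\DA$ is exponentially small in $1/\beta$, and the theorems above use the Wardrop rule on that scale. The same is true of the static equilibrium \eqref{eq:static} when $x_s<e$. It is natural to ask what remains if passengers respond to a quantity of order one.

Let $h:[0,\infty)\to\mathbb R$ be bounded, continuous and strictly decreasing, and let passengers split according to $\E h(\beta N)$, with lower values preferred. An example is the mean pickup time with $h(u)=(u_0+u)^{-1/2}$, $u_0>0$. With identical platforms and static prices, each such metric equalizes $\lambda_if(\phi_i)$, just as $\DA$ does. So the static benchmark is still \eqref{eq:static}.

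\begin{thm}\label{thm:smooth}
Assume {\bf A.1}--{\bf A.2}. Consider the surge game with two identical platforms and the metric $\E h(\beta N)$. Fix $\kappa\le x_s/\Lambda$.

(i) Along any sequence of pure $\epsilon$-Nash equilibria with $\beta,\epsilon\to0$, we have $\limsup X_i\le x_s$ and $\limsup(\MR_1+\MR_2)\le2W(\lambda_0,x_s)$.

(ii) For every $x\in[\kappa\Lambda,x_s]$ there is such a sequence with $X_1,X_2\to x$.
\end{thm}

For these metrics, then, collapse is possible as $\kappa\to0$, and improvement on static pricing is not. Under the metric $\DA$, collapse is unavoidable.

\section{Comparison}\label{sec:comp}

Table~\ref{tab} gives the limiting outcomes for $f(\phi)=1-\phi/10$, $K=2$, $\Lambda=1$ and $e=1/4$. The surge columns come from solving \eqref{eq:main} numerically. With a tight cap, surge competition does somewhat better than static competition. With a loose cap it does much worse. The outcome is thus governed by a price that, under static pricing, no platform would ever quote.

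\begin{table}[h]
\centering
\caption{Limiting outcomes per platform under the metric $\DA$}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|c|c|}
\hline
 & Monopoly & Static duopoly & \multicolumn{5}{c|}{Surge duopoly with cap $\phi_h$}\\
 & & & $7.5$ & $9$ & $9.9$ & $9.99$ & $9.999$\\ \hline
Fare & 5.00 & 6.67 & 6.17 & 6.70 & 7.62 & 8.49 & 9.14\\
Rides & 0.250 & 0.167 & 0.191 & 0.165 & 0.119 & 0.076 & 0.043\\
Revenue & 1.25 & 1.11 & 1.18 & 1.11 & 0.91 & 0.64 & 0.39\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

The asymptotic sufficiency of static prices does not survive competition on driver availability. With surge policies, patient drivers and a loose cap, evenly matched platforms end up carrying almost nobody, in every equilibrium. A cap on surge prices can then benefit passengers and platforms together.

These results concern metrics that ignore the fare. They do not cover the second metric of \cite{WSKN}, which counts passengers deterred by price. We have not shown that exact pure equilibria exist for $\beta>0$, and we have not treated mixed equilibria that use non-monotone policies. The best exponent in Theorem~\ref{thm:collapse}, and the mixed equilibria under a fixed cap, also remain open.

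\section*{Appendix A}

\textbf{Proof of Lemma~\ref{lem:reserve}:}
Unindexed quantities refer to platform $i$. Let $\lambda$ be its share before the deviation, and let $x=x(\lambda)$ and $y=y(\lambda)$ be given by \eqref{eq:fluid}. Primes refer to the situation after the deviation. All errors in Lemma~\ref{lem:fluid} are at most $C\delta$.

\emph{Step 1: the deviation.} Define $z\in(0,e)$ by $J(z)=b+2H$, and let $m=\lceil\beta^{-3/4}\rceil$. Put $q^\circ_n=\min\{q_n,q_P\}$ for $n>\lceil z/\beta\rceil$, and $q_n^\circ=0$ for all other integers $n$. Set
\[
\bar q_n=\frac1m\sum_{k=0}^{m-1}q^\circ_{n-k},\qquad q_n'=\max\{\kappa,\bar q_n\}\quad(n\ge1).
\]
This is a surge policy with $q'_n\le\min\{q_n,q_P\}$. So the index of platform $i$ rises pointwise. By (W2), its new share is $\lambda'=\lambda+\Delta$ with $\Delta\ge0$, and $\lambda_j'\ge\lambda_j-\Delta$. If $\lambda=0$, then $L^*\ge e_2$ and $\Theta\ge0$, as required. So let $\lambda>0$, which gives $L(\lambda)=L^*$.

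\emph{Step 2: revenue.} Let $x^\circ=\min\{x,\lambda'q_P,e-z\}$. For $u>e-x^\circ+\beta m$, every index $n$ averaged in $q'(u)$ has $\beta n>\max\{y,z\}+\beta$. By \eqref{eq:cross}, $\lambda'q'(u)\ge x^\circ$ for these $u$. Hence the new fluid ride rate is at least $x^\circ-\beta m$, and $X'\ge x^\circ-C\delta$.

The sequence $\bar q$ is $1/m$-Lipschitz and lies within $\kappa$ of $q'$. Since $\Var N\le e/\beta$ by Lemma~\ref{lem:fluid}, in the new stationary law
\[
\E|q'_N-\E q'_N|\le2\kappa+\sqrt{e/\beta}\,/m\le C\delta .
\]
As $r$ is $\pb$-Lipschitz on $[0,q_P]$, we get $\MR'\ge W(\lambda',X')-C\delta\ge W(\lambda',\min\{x,e-z\})-C\delta$. Also $\MR\le W(\lambda,x)+C\delta$ by \eqref{eq:jensen}. Now \eqref{eq:W} yields
\begin{equation}\label{eq:gain}
\Theta\ge cx^2\Delta-\pb\,(z-y)^+-C\delta .
\end{equation}
If $L^*>e_2-\eta/2$, then $J(y)\ge L^*-C\delta>J(z)$, so $y>z$. This proves (a). From now on assume the hypotheses of (b).

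\emph{Step 3: both platforms are active.} As $L^*<e_2$, both $\lambda$ and $\lambda_j$ are positive. By \eqref{eq:cross},
\[
I(\lambda)\ge\int_0^y\log\frac{e}{x+u}\,du=e-J(x),\qquad J(x)=x+x\log\frac ex\le2\sqrt{ex}.
\]
Since $I(\lambda)\le e-\eta/4$, this gives $x\ge c\eta^2$. The same argument applies to platform $j$. Hence
\begin{equation}\label{eq:active}
x,\ \lambda,\ \lambda_j\ge c\eta^2 .
\end{equation}

\emph{Step 4: the index rises.} Let
\[
G(t)=J(z)-\int_0^z\log^+\frac{e}{tq(u)+u}\,du .
\]
Then $G$ is concave, $G(0)=0$, and $G(\Lambda)\ge J(z)-I(\Lambda)\ge H-C\delta$. So $G(\lambda)\ge c\eta^2H$. We have $q'=\kappa$ on $(0,z]$ and $q'\le q$ elsewhere, and $\int_0^e\log(1+\Lambda\kappa/u)\,du\le C\sqrt\kappa$. Thus the new index satisfies, for all $t\in[0,\Lambda]$,
\begin{equation}\label{eq:rise}
L^{\rm new}(t)\ge I(t)+G(t)-C\delta\ge J(z)-C\delta .
\end{equation}
Let $L^{**}=L^{\rm new}(\lambda+\Delta)$ be the new market index. If $\Delta\le\lambda_j/2$, platform $j$ keeps a positive share, and so
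\begin{equation}\label{eq:rival}
L^{**}\le L_j(\lambda_j-\Delta).
\end{equation}
If instead $\Delta>\lambda_j/2$, the lower bounds on $\Delta$ derived below hold at once by \eqref{eq:active}. We may therefore use \eqref{eq:rival} in deriving them.

\emph{Step 5: the case $y\ge z$.} By \eqref{eq:rise}, and as $\delta\le\eta^{30}$, we have $L^{\rm new}(\lambda)\ge L^*+c\eta^2H$. The bound $F'\ge-e_1$ of Lemma~\ref{lem:index}, applied to both platforms, gives
\[
L^*+c\eta^2H-e_1\Delta/\lambda\le L^{**}\le L^*+2e_1\Delta/\lambda_j .
\]
Hence $\Delta\ge c\eta^4H$. By \eqref{eq:gain}, $\Theta\ge c\eta^{28}-C\eta^{30}\ge\eta^{29}$.

\emph{Step 6: the case $y<z$.} Now $I(\lambda)=J(z)-G(\lambda)$. Together with \eqref{eq:rise}, this gives
\[
L^*\le b+2H,\qquad L^{**}\ge L^*+c\eta^2H .
\]
Write $F_j(s)=L_j(\lambda_j\exp s)$ and $\mu=-F_j'(0)$. Since $\log(\Lambda/\lambda_j)\ge\lambda/\Lambda\ge\sqrt H$, the bound $F_j''\le e_1$ gives
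\[
b\le\ell_j\le F_j(\sqrt H)\le L^*-\mu\sqrt H+e_1H/2 .
\]
So $\mu\le C\sqrt H$. Let $s=\log(\lambda_j/(\lambda_j-\Delta))$. By \eqref{eq:rival} and $F_j''\le e_1$ again,
\[
c\eta^2H\le F_j(-s)-L^*\le Cs\sqrt H+e_1s^2/2 .
\]
Thus $s\ge c\eta^2\sqrt H$, and $\Delta\ge c\eta^4\sqrt H$.

It remains to bound the loss. We have $J(y)\ge L^*-C\delta\ge b-H$, because $L^*\ge\ell_j\ge b$. Hence $(z-y)\log(e/z)\le J(z)-J(y)\le3H$. Also $\eta\le e-J(z)\le e\log(e/z)$. So $z-y\le CH/\eta$, and \eqref{eq:gain} gives $\Theta\ge c\eta^{18}-C\eta^{19}\ge\eta^{29}$. \eop

\medskip
\textbf{Proof of Theorem~\ref{thm:collapse}:}
A platform either has no passengers or has index $L^*$. By Lemma~\ref{lem:index},
\[
X_k\le\sqrt{2e_k(e_k-e_2)^+}+\sqrt{2e_k(e_2-L^*)^+}.
\]
For the bounds on ridership it therefore suffices to bound $\E(e_2-L^*)^+$.

\emph{Part (i).} We may assume that $\zeta$ is small. Take $\eta=\zeta^{1/120}$ and $H=\eta^{20}$. We first claim that, for a constant $C_1\ge2$ and every profile,
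\begin{equation}\label{eq:floor}
L^*>e_2-\eta/2\quad\Longrightarrow\quad\max_k\ell_k\ge e_2-C_1\sqrt\eta .
\end{equation}
If $\lambda_1\ge(1-\sqrt\eta)\Lambda$, then $\ell_1\ge L^*-e_1\log(\Lambda/\lambda_1)$, which suffices. Otherwise some $k\ge2$ has $\lambda_k\ge\sqrt\eta\,\Lambda/K$. For this $k$ we have $e_2-\eta/2<L^*\le e_k\le e_2$. Convexity of $L_k$ gives $e_k-\ell_k\le(\Lambda/\lambda_k)(e_k-L^*)\le K\sqrt\eta/2$, and the claim follows.

Fix a mixed equilibrium. Let $b$ be the smaller of the essential infima of $\ell_1$ and $\ell_2$, and let it belong to platform $i$. If $b+H\ge e_2-C_1\sqrt\eta$, then $L^*\ge e_2-C\sqrt\eta$ almost surely, by (W1).

Otherwise $b+2H\le e_2-\eta$. Almost every policy used by platform $i$ is a best response, so it has a best response $q$ with floor at most $b+H$. Fix this $q$ and draw the rivals' policies from the equilibrium. Since $\ell_j\ge b$ almost surely, Lemma~\ref{lem:reserve} gives
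\[
0\ge\eta^{29}\,\Prob(L^*\le e_2-\eta/2)-C\eta^{30}.
\]
The floor of $q$ is below $e_2-C_1\sqrt\eta$. So \eqref{eq:floor} shows that $\max_{k\ne i}\ell_k\ge e_2-C_1\sqrt\eta$ with probability at least $1-C\eta$. This event involves only the rivals' policies. By (W1), it forces $L^*\ge e_2-C_1\sqrt\eta$ whatever platform $i$ does.

In both cases the equilibrium has $\E(e_2-L^*)^+\le C\sqrt\eta$. Jensen's inequality gives (i) with $\alpha=1/480$.

\emph{Part (ii).} Fix a small $\eta$, and go far enough along the sequence that Lemma~\ref{lem:reserve} applies. Let
\[
p_n=\Prob\big(L^*\le e_2-\eta/2,\ \min\{\ell_1,\ell_2\}<nH\big),
\]
so that $p_0=0$. Let $n_*$ be the first $n$ with $(n+2)H>e_2-\eta$. For $n<n_*$, take $b=nH$ and consider the following deviation of platform $i\in\{1,2\}$: apply the map of Lemma~\ref{lem:reserve} if $\ell_i\le b+H$, and change nothing otherwise. Payoffs are bounded, so adding the two equilibrium inequalities gives
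\[
2\epsilon\ge\eta^{29}(p_{n+1}-p_n)-Cp_n-C\delta .
\]
As $n_*$ depends only on $\eta$ and $e_2$, induction shows that $p_{n_*}\to0$ along the sequence. By (W1), $\Prob(L^*<e_2-\eta-2H)\le p_{n_*}$. Since $\eta$ is arbitrary, $\E(e_2-L^*)^+\to0$.

It remains to find the revenue of platform 1. Its share is positive, because $L^*<e_1$. So $J_1(y_1)\ge L^*-C\delta$, and $(X_1-\bar x)^+\to0$ in probability. By \eqref{eq:jensen}, $\limsup\E\MR_1\le W(\Lambda,\bar x)$. Conversely, suppose that $0<x<\min\{\bar x,\Lambda q_P\}$. By Lemma~\ref{lem:fluid}, the floor of the policy $[e_1-x,x/\Lambda]$ tends to $J_1(e_1-x)>e_2$. This policy eventually wins the whole market against any rivals, and earns at least $W(\Lambda,x)-o(1)$. Taking the supremum over $x$ completes the proof. \eop

\medskip
\textbf{Proof of Theorem~\ref{thm:cap}:}
On $(\kappa,q_m)$, the left side of \eqref{eq:main} is strictly decreasing and exceeds $1$. The right side is strictly increasing, and equals $1$ at $q=\kappa$. As $q\uparrow q_m$, either the left side tends to $1$ or the right side tends to infinity. So there is exactly one root.

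\emph{Part (i).} At the proposed profile all shares are $\lambda_0$, so each platform earns at least $x^*P(q^*)-o(1)$ by Lemma~\ref{lem:fluid}. Consider any sequence of deviations by one platform as $\beta\to0$. Along a subsequence, its share, its ride rate and the market index converge, say to $\lambda>0$, $x$ and $L_\infty$. By \eqref{eq:jensen} it suffices to show that $xP(x/\lambda)\le x^*P(q^*)$.

Put $y=e-x$, $a=\kappa\lambda$ and $\tilde a=\kappa(\Lambda-\lambda)/(K-1)$. The rivals have equal shares, so $L_\infty\ge J(z^*;\tilde a)$ by Lemma~\ref{lem:fluid}. For an arbitrary policy at rate $t$, \eqref{eq:pi} gives $\beta\log w_n\le J(\beta n;\kappa t)$. Hence, if $J(u;a)<L_\infty$, the deviator has $\Prob(\beta N\le u)\to0$, and so $y\ge u$. By continuity of $J$,
\begin{equation}\label{eq:nec}
J(y;a)\ge L_\infty\ge J(z^*;\tilde a).
\end{equation}
Write $\xi=x/x^*$, $v=\lambda_0/\lambda$, $\sigma=\sigma(q^*)>1$ and $B=\log(e/(a_0+z^*))$. We claim that
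\begin{equation}\label{eq:tangent}
(\sigma-1)(\xi-1)\le v-1 .
\end{equation}
This is clear if $a\le a_0$ and $y\ge z^*$. If $a\le a_0$ and $y<z^*$, then $B(z^*-y)\le J(z^*;a)-J(y;a)$. If $a>a_0$, then $\tilde a<a_0$, and \eqref{eq:nec} forces $a+z^*<e$ and $y>z^*$. In that case $B(y-z^*)\ge J(y;a)-J(z^*;a)$. In both of the latter cases, \eqref{eq:nec} gives
\[
B(z^*-y)\le\int_0^{z^*}\log\frac{\tilde a+u}{a+u}\,du\le\frac K{K-1}\int_0^{z^*}\frac{a_0-a}{a+u}\,du\le\frac K{K-1}\cdot\frac{a_0}{a}\int_0^{z^*}\frac{a_0-a}{a_0+u}\,du .
\]
The last step holds for either sign of $a_0-a$. By \eqref{eq:main}, the last expression equals $Bx^*(v-1)/(\sigma-1)$. Since $z^*-y=x^*(\xi-1)$, this proves \eqref{eq:tangent}.

Concavity of $P$ gives $P(x/\lambda)\le P(q^*)(\sigma+1-\xi v)/\sigma$. Bounding $v$ from below by \eqref{eq:tangent}, we obtain
\[
\frac{xP(x/\lambda)}{x^*P(q^*)}\le\frac{\xi\big(\sigma+1-\xi-(\sigma-1)\xi(\xi-1)\big)}{\sigma}=1-\frac{(\xi-1)^2\big((\sigma-1)(\xi+1)+1\big)}{\sigma}\le1 .
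\]

\emph{Part (ii).} By Helly's selection theorem, pass to a subsequence along which the policies converge almost everywhere to nondecreasing functions with values in $[\kappa,1]$, and the shares converge to $\lambda_j>0$. Let $I_j(\cdot)$, $y_j$ and $x_j$ be given by \eqref{eq:fluid} for the limit functions, the last two at $\lambda_j$. By dominated convergence and Lemma~\ref{lem:fluid}, the indices converge to $I_j(\cdot)$, the ride rates converge to $x_j$, and the $I_j(\lambda_j)$ have a common value $I^*$. Also by dominated convergence, $I_j$ is $C^1$ on $(0,\infty)$. Writing $q_j(\cdot)$ for the limit function,
\[
M_j:=-I_j'(\lambda_j)=\int_0^{y_j}\frac{q_j(u)}{\lambda_jq_j(u)+u}\,du .
\]

Call $(\lambda,x)$ \emph{attainable} for platform $i$ if $\kappa\lambda<x\le e$ and the rate $\Lambda-\lambda$ can be split among the rivals so that each of their limit indices is at most $J(e-x;\kappa\lambda)$. In that case take $x'$ slightly below $\min\{x,\lambda q_P\}$. By Lemma~\ref{lem:fluid} and (W3), the policy $[e-x',x'/\lambda]$ eventually obtains a share of at least $\lambda$, and earns at least $W(\lambda,x')-o(1)$. The equilibrium property and \eqref{eq:jensen} therefore give
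\begin{equation}\label{eq:opt}
W(\lambda,x)\le\liminf\MR_i\le\limsup\MR_i\le W(\lambda_i,x_i)\qquad\text{for every attainable }(\lambda,x).
\end{equation}

\emph{Reserves are positive.} Suppose that $I^*=0$. Then $y_j=M_j=0$ for all $j$, so $I_j(\lambda_j-t)=o(t)$ as $t\downarrow0$. Choose $i$ with $\lambda_i\le\lambda_0$, so that $\kappa\lambda_i<e$. Then a point $(\lambda_i+(K-1)t,\,e-o(t))$ is attainable. Since $W_\lambda>0$, this contradicts \eqref{eq:opt}. Hence $I^*$, all $y_j$ and all $M_j$ are positive.

\emph{Reserves are priced at the cap.} Put $a_i=\kappa\lambda_i$, so that $a_i\le x_i$ by \eqref{eq:cross}. Suppose that $q_i(u)>\kappa$ for some $u<y_i$. Then $x_i>a_i$ and $J(y_i;a_i)>I^*$. So $(\lambda_i+t,x_i)$ is attainable for small $t>0$, contradicting \eqref{eq:opt}. Thus
\[
I^*=J(y_i;a_i),\qquad \lambda_iM_i=\int_0^{y_i}\frac{a_i}{a_i+u}\,du .
\]

\emph{First-order condition.} For $\lambda$ near $\lambda_i$, split $\Lambda-\lambda$ among the rivals so that they have a common index $\Gamma(\lambda)$. This function is $C^1$, with $\Gamma'(\lambda_i)=S_i:=1/\sum_{j\ne i}M_j^{-1}$. The equation $J(e-x;\kappa\lambda)=\Gamma(\lambda)$ defines a $C^1$ curve $\lambda(x)$ through $(\lambda_i,x_i)$. Its slope there is $-B_i/(M_i+S_i)$, where $B_i=\log(e/(a_i+y_i))\ge0$.

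If $B_i=0$, then $x_i=a_i$. The points of the curve with $x$ slightly above $x_i$ are attainable, and $W$ increases along the curve at rate $r'(\kappa)>0$. This contradicts \eqref{eq:opt}. So $B_i>0$, and the curve is attainable on both sides of $x_i$. Then \eqref{eq:opt} gives $\MR_i\to W(\lambda_i,x_i)$ and $(M_i+S_i)W_x=B_iW_\lambda$. By \eqref{eq:W}, $x_i/\lambda_i<q_P$ and
\begin{equation}\label{eq:foc}
\frac{B_ix_i}{\sigma(x_i/\lambda_i)-1}=\lambda_i(M_i+S_i).
\end{equation}

\emph{Symmetry.} Suppose that $\lambda_i>\lambda_j$. From $J(y_i;a_i)=J(y_j;a_j)$ we get $y_i>y_j$. Hence $x_i<x_j$, $B_i<B_j$ and $x_i/\lambda_i<x_j/\lambda_j$, so the left side of \eqref{eq:foc} is smaller for $i$ than for $j$. The right side equals
\[
\Big(\sum_kM_k^{-1}\Big)\Big/\Big(\frac1{\lambda_iM_iM_j}+\frac1{\lambda_iM_i}\sum_{k\ne i,j}M_k^{-1}\Big).
\]
This is larger for $i$ than for $j$, since $\lambda_i>\lambda_j$ and $\lambda_iM_i>\lambda_jM_j$. This contradiction shows that all shares equal $\lambda_0$. Then all $y_i$ are equal, $S_i=M_i/(K-1)$, and \eqref{eq:foc} becomes \eqref{eq:main}. Every subsequential limit is therefore the stated one.

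\emph{Part (iii).} For fixed $q$, the right side of \eqref{eq:main} is strictly decreasing in $a_0$. So $q^*$ increases strictly with $\kappa$, and so does $r(q^*)$, because $q^*<q_P$. As $\kappa\to0$, the right side tends to infinity at every fixed $q\in(0,q_m)$, and so $q^*\to0$. Now
\[
\sigma(q^*)\sim\frac{\pb|f'(\pb)|}{q^*},\qquad \log\frac e{a_0+z^*}\sim\frac{\lambda_0(q^*-\kappa)}e,\qquad \log\frac{a_0+z^*}{a_0}\sim\log\frac1\kappa .
\]
Substituting in \eqref{eq:main} gives $(q^*)^2(q^*-\kappa)\sim\frac K{K-1}\frac e{\lambda_0}\pb|f'(\pb)|\,\kappa\log(1/\kappa)$. This implies $\kappa=o(q^*)$, and the result follows. \eop

\medskip
\textbf{Proof of Theorem~\ref{thm:smooth}:}
By \eqref{eq:pi}, raising all the rates $d_k$ strictly lowers $N$ in the likelihood ratio order. So $\E h(\beta N)$ is strictly increasing in $\lambda$, the analogue of (W3) holds, and both shares are at least $\kappa\lambda_0$. By Lemma~\ref{lem:fluid}, $\E h(\beta N)-h(y)\to0$ uniformly over surge policies. Hence $X_1-X_2\to0$ along any sequence of surge profiles with $\beta\to0$.

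\emph{Part (i).} Pass to a subsequential limit as in the previous proof, with shares $\lambda_i\le\lambda_0\le\lambda_j$ and common ride rate $x$. Suppose that $x>x_s$. Then $x_s=\lambda_0q_d$, so $q:=x/\lambda_i>q_d>\kappa$. By \eqref{eq:cross}, the rival's fluid ride rate at share $(1-t)\lambda_j$ is at least $(1-t)x$. Let $\lambda'=\lambda_i+t\lambda_j$ with $t>0$ small, and take $x'$ slightly below $\min\{(1-t)x,\lambda'q_P\}$. The static policy with acceptance probability $x'/\lambda'$ has, at share $\lambda'$, a longer fluid queue than the rival has at share $\Lambda-\lambda'$. So it eventually obtains a share of at least $\lambda'$, and earns at least $W(\lambda',x')-o(1)$. Therefore
\[
W(\lambda_i+t\lambda_j,(1-t)x)\le W(\lambda_i,x).
\]
But the derivative of the left side at $t=0$ is $\lambda_jW_\lambda-xW_x\ge\lambda_i(W_\lambda-qW_x)$. This is positive by \eqref{eq:W}, as $q>q_d$. Hence $x\le x_s$. By concavity, $W(\lambda_1,x)+W(\lambda_2,x)\le2W(\lambda_0,x_s)$.

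\emph{Part (ii).} Let both platforms use $[e-x,q]$ with $q=x/\lambda_0\le q_d$. Each earns $W(\lambda_0,x)-o(1)$ and has ride rate $x+o(1)$. Suppose that a deviator has limiting share $\lambda$. Since $\kappa\Lambda\le x$, the rival's limiting ride rate is $\min\{x,q(\Lambda-\lambda)\}$, and so is the deviator's. If $\lambda\le\lambda_0$, the deviator earns at most $W(\lambda_0,x)$ in the limit. If $\lambda>\lambda_0$, concavity bounds its limiting revenue by
\[
W(\lambda_0,x)+(\lambda-\lambda_0)(W_\lambda-qW_x)\le W(\lambda_0,x),
\]
where we used \eqref{eq:W} and $\sigma(q)\ge2$. \eop

\section*{Appendix B}

Since $w_n\le(e/\beta)^n/n!$, all the series below converge uniformly and can be differentiated term by term.

\medskip
\textbf{Proof of Lemma~\ref{lem:fluid}:}
Let $g$ be the integrand in \eqref{eq:fluid}. It is nonincreasing, and $\max_n\log w_n=\sum_{k\ge1}g(k\beta)$. So $\beta\max_n\log w_n$ lies between $I-\int_0^\beta g$ and $I$, and $\int_0^\beta g\le C\beta\log(1/\beta)$. Next, $L=\beta\max_n\log w_n-\beta\log\max_n\pi_n$. Since $\E N\le e/\beta$, Markov's inequality gives $\max_n\pi_n\ge c\beta$. This proves the first bound.

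The balance equations $\pi_nd_n=e\pi_{n-1}$ give $\E[(\beta N-y)(d_N-e)]=\beta e$. We have $d_n-e=(\beta n-y)+(\lambda q_n-x)$, and $(\beta n-y)(\lambda q_n-x)\ge0$ by \eqref{eq:cross}. So $\E(\beta N-y)^2\le\beta e$, which also gives the third bound.

For the policy $[e-x,x/\lambda]$ at rate $\lambda$, the function $g$ equals $\log(e/(\kappa\lambda+u))$ on $(0,e-x]$ and vanishes beyond $e-x+\beta$. This gives its index. At any rate in $[\lambda,\Lambda]$, its fluid ride rate is at least $x-\beta$, and all its prices are at least $P(x/\lambda)$. \eop

\medskip
\textbf{Proof of Lemma~\ref{lem:index}:}
For $n\ge1$, $w_n$ is log-convex and strictly decreasing in $\lambda$, and equals $(e/\beta)^n/n!$ at $\lambda=0$. This gives the first assertions. For $t>0$,
\[
\exp(-t\E N)\le\E\exp(-tN)\le\exp\big((e\exp(-t)-L)/\beta\big).
\]
Using $\exp(-t)\le1-t+t^2/2$, we get $X\le(e-L)/t+et/2$. Now minimize over $t$.

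Let $\tau_k=\lambda q_k/d_k\in[0,1]$ and $T(n)=\sum_{k\le n}\tau_k$. Then $F'=-\beta\E T(N)\in[-e,0]$, and
\[
F''=\beta\Var T(N)-\beta\,\E\sum_{k\le N}\tau_k(1-\tau_k)\le\beta\Var N .
\]
For surge policies, $\beta\Var N\le e$ by Lemma~\ref{lem:fluid}. \eop

\medskip
\textbf{Proof of Lemma~\ref{lem:game}:}
Policies and surge policies form compact metrizable sets in the product topology. The index and the revenue are jointly continuous in the policy and the share. The split is continuous because it is unique. So payoffs are continuous and best responses exist. A game with compact metric strategy sets and continuous payoffs has a mixed Nash equilibrium \cite{Glicksberg}.

Now let the platforms be identical, and let $q$ be a best response, with share $\lambda$. All shares are positive, so the implicit function theorem applies to the split. It shows that $\partial\lambda/\partial q_n$ is a fixed multiple of $\partial\DA/\partial q_n$, the same for all $n$. Hence, for some real $\nu$, the derivative of the payoff in each $q_n$ equals that of $\MR-\nu\DA$ at fixed $\lambda$. Put $\rho_0=-\nu$, $\rho_n=\lambda r(q_n)$ for $n\ge1$, $\bar\rho=\E\rho_N$, and
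\[
v_n=\frac1{\pi_nd_n}\sum_{k\ge n}\pi_k(\rho_k-\bar\rho),\qquad n\ge1 .
\]
Then $v_n\to0$. By \eqref{eq:pi}, the derivative in question is $\lambda\pi_n(r'(q_n)-v_n)$, one-sided at the endpoints. So $q_n$ attains the maximum in $\Psi(v_n):=\max_{q\in[\kappa,1]}(r(q)-qv_n)$. The definition of $v_n$ gives $d_nv_n=\rho_n-\bar\rho+ev_{n+1}$, that is, $\bar\rho=\lambda\Psi(v_n)-n\beta v_n+ev_{n+1}$. Subtracting consecutive equations,
\[
e(v_{n+2}-v_{n+1})=\lambda\big(\Psi(v_n)-\Psi(v_{n+1})\big)+n\beta(v_{n+1}-v_n)+\beta v_{n+1}.
\]
The function $\Psi$ is decreasing. If $v_{n+1}>0$ and $v_{n+1}\ge v_n$, the sequence would increase from then on, contradicting $v_n\to0$. Thus $v_{n+1}>0$ implies $v_n>v_{n+1}$. In the same way, $v_{n+1}<0$ implies $v_n<v_{n+1}$. So $(v_n)$ is either nonnegative and nonincreasing, or nonpositive.

In the first case, $q_n$ is nondecreasing. In the second, $q_n\ge q_P$ for all $n$. The static policy $q_P$ then has no larger $\DA$ at any rate, and so obtains at least the share $\lambda$ by (W2). Its ride rate is nondecreasing in its share, so it earns at least $\lambda r(q_P)(1-\DA)$, where $\DA$ is that of $q$ at rate $\lambda$. This exceeds the revenue of $q$ unless $q_n=q_P$ for all $n\ge1$. In both cases $q$ is a surge policy. \eop

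\end{document}
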